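# Parallel Tempering Can Be Exponentially Faster Than Every Resampling MCMC Algorithm That Uses the Same Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel tempering passes information both ways between temperatures. Sequential Monte Carlo, population annealing, equi-energy sampling and other resampling Markov chain Monte Carlo (MCMC) algorithms pass it one way. We prove that the resulting difference in cost can be exponential. The setting is a system of $K$ spins, tempered through Boltzmann distributions and moved by full sweeps of the single-site Gibbs sampler. The resampling algorithms start from uniformly random spins and may use arbitrary resampling and rejection rules.

We construct three families on which parallel tempering mixes in polynomial time from every initial value. In the first, a mean-field model, any algorithm that only cools needs $e^{\Omega(K)}$ operations to find a set of target probability $1-o(1)$. In the second, also mean-field, adaptation and reheating do not help: $e^{\Omega(K)}$ operations are needed before the final sample meets two of $k$ equally likely regions, for any fixed $k$. Here parallel tempering uses some temperatures colder than the target. The third is an Ising model with a prescribed scan order, in which the target is the coldest level of parallel tempering. For any temperature sequence, a final sample of polynomial cost meets, with high probability, only $O(\log K)$ of about $K^{1/10}$ equally likely regions.

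**Key words and phrases.** Equi-energy sampling; Ising model; Mixing time; Parallel tempering; Population annealing; Resample-move; Sequential Monte Carlo.

## 1 Introduction

There are two common ways to use a family of tempered distributions. Parallel tempering maintains a chain at every temperature and exchanges their states (Geyer 1991). Alternatively, a sample at each temperature is built from the preceding sample. Examples are resample-move (Gilks & Berzuini 2001), sequential Monte Carlo (SMC) samplers (Del Moral et al. 2006), population annealing (Machta 2010), and equi-energy sampling (Kou et al. 2006).

Tan (2015) unified algorithms of the second kind as resampling MCMC, and compared them with parallel tempering when new modes emerge in the tails of earlier distributions. Neither approach was best in all his experiments. He left open how to explain the differences, and whether resampling MCMC could benefit from exchanging information in both directions.

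Much of the available evidence suggests that the two approaches have similar power. Wang et al. (2015) found their efficiencies comparable on spin glasses. Guarantees for parallel tempering (Woodard et al. 2009; Lee & Shen 2023) and for SMC (Schweizer 2012; Mathews & Schmidler 2024; Lee & Santana-Gijzen 2024) rest on similar assumptions, namely fast mixing within modes and mode weights that do not collapse at high temperatures. Tempering is known to be slow at the first-order transition of the mean-field Potts model (Bhatnagar & Randall 2016). To our knowledge, no superpolynomial advantage of parallel tempering over the whole resampling class has been established.

In this article we establish such an advantage, with lower bounds that hold for all choices of temperatures, sample sizes, chain lengths, and resampling and rejection rules. There are two obstructions. First, a mode may be accessible only by cooling, heating, and cooling again. Second, all members of a resampled population experience the same sequence of temperatures, whereas different modes may require incompatible sequences. In parallel tempering, each replica finds its own sequence.

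Several ingredients have precedents. That monotone cooling need not be optimal for simulated annealing goes back to Hajek & Sasaki (1989). Making several paths follow a common sequence of heights is the mountain climbing problem (Goodman et al. 1989). Our upper bounds use the path method of Holley & Stroock (1988) and a decomposition by magnetization, as in Madras & Zheng (2003). They pass from simulated to parallel tempering, the reverse of the implication in Zheng (2003). This step borrows the use of good and bad blocks from kinetically constrained models (Cancrini et al. 2008).

## 2 Resampling MCMC and parallel tempering

### 2.1 A general framework

Let $u$ be an energy function of $K$ binary spins, and let $P_\beta(x)\propto e^{-\beta u(x)}$ for $\beta\ge0$. Let $M_\beta$ be the Gibbs update of a uniformly chosen site. A *random sweep* is $\Psi_\beta=M_\beta^K$. An *ordered sweep* updates each site once, in a fixed order.

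Parallel tempering is implemented as in Tan (2015), with a fixed $\alpha\in(0,1/2]$. For $j=2,\ldots,m$ in turn, an exchange between levels $j-1$ and $j$ is proposed with probability $\alpha$ and accepted by the Metropolis rule. One sweep at every level completes the iteration.

We say that parallel tempering *mixes rapidly on $[\beta',\beta'']$* if the following holds for a constant $C$ and a ladder
$$\beta_j=\beta'+j(\beta''-\beta')/m,\qquad j=1,\ldots,m,\quad m\le K^C.$$
From every initial value and for every $\delta\in(0,1)$, the chain is within total variation distance $\delta$ of $\prod_jP_{\beta_j}$ after $K^C\log(2/\delta)$ iterations.

**Definition 1.** An *algorithm* stores configurations produced by two operations: drawing a uniformly random configuration, and applying a sweep $\Psi_\beta$ to a stored one. Each choice of operation, configuration and $\beta\in[0,\infty)$ may depend arbitrarily on $u$, the past, and additional randomness. The *history* of a configuration is the list of inverse temperatures of the sweeps that led to it from its uniformly drawn ancestor.

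- The algorithm is *cooling* if all histories are nondecreasing.
- It is *sequential* if there is a sequence of stages $\beta_1,\ldots,\beta_m$, possibly random and not necessarily monotone, with the following property. The history of each output configuration consists, for some $j$, of one or more copies of $\beta_j$, then one or more copies of $\beta_{j+1}$, and so on up to $\beta_m$.

In Tan's framework, each member of the sample $S_j$ results from at least one move by $\Psi_{\beta_j}$, applied to a member of $S_{j-1}$ or to an initial value. With uniform initial values, every such algorithm is therefore sequential with output $S_m$, and it is cooling if the ladder is increasing. This covers generalized resample-move and his static and dynamic versions of importance resampling MCMC, independence Metropolis resampling MCMC, and equi-energy sampling. Cooling algorithms also include annealed importance sampling and simulated annealing with restarts.

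### 2.2 Main results

A *mean-field model* has $k+1$ blocks of $n$ spins in $\{-1,1\}$ and energy $u=nH(w_0,\ldots,w_k)$. Here $w_l$ is the absolute value of the mean spin in block $l$, and $H$ is a Lipschitz function that does not depend on $n$. In particular, one flip changes $u$ by a bounded amount. All statements below are for sufficiently large $K$.

**Theorem 1.** There are a mean-field model with two blocks and constants $c,L>0$ such that, with random sweeps:

(a) Parallel tempering mixes rapidly on $[0,L]$.

(b) There is a set $B$ with $P_L(B)=1-O(1/K)$. Any cooling algorithm with at most $e^{cK}$ operations produces a configuration in $B$ with probability at most $e^{-cK}$.

**Theorem 2.** For every $k\ge2$ there are a mean-field model with $k+1$ blocks and constants $c>0$ and $0<\beta^*<L$ such that, with random sweeps:

(a) Parallel tempering mixes rapidly on $[0,L]$, with a ladder containing $\beta^*$.

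(b) There are disjoint sets $B_1,\ldots,B_k$ with $P_{\beta^*}(B_i)=1/k+O(1/K)$. The output of any sequential algorithm with at most $e^{cK}$ operations meets more than one of them with probability at most $e^{-cK}$.

The next result needs only pair interactions, and parallel tempering goes no colder than the target. The price is a stretched exponential bound.

**Theorem 3.** For every large $k$ there are an Ising model on $K=\{1+o(1)\}k^{10}$ spins, with polynomially bounded couplings and fields, and an order of the sites such that, with ordered sweeps:

(a) Parallel tempering mixes rapidly on $[1,2]$.

(b) There are disjoint sets $B_1,\ldots,B_k$ with $P_2(B_i)=\{1+o(1)\}/k$. The output of any sequential algorithm with $\beta_m=2$ and at most $N$ operations meets more than $\log_2N$ of them with probability at most $Ne^{-k/3}$.

### 2.3 Comparisons

*Remark 1.* The lower bounds concern the support of the output, so reweighting cannot repair them. In Theorem 2, every weighted average estimates at least $k-1$ of the probabilities $P_{\beta^*}(B_i)$ as zero. Parallel tempering estimates all of them accurately in polynomial time.

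*Remark 2.* For arbitrary selection rules, some restriction like the use of full sweeps is necessary. If selection were allowed after every single-site update, then updates at $\beta=0$ and a suitable rejection rule would reproduce Metropolis sampling at any temperature.

*Remark 3.* Theorem 1 covers pooled independent runs. Theorems 2 and 3 do not cover pooling runs with different reheating sequences, or carrying configurations through a stage without a sweep. None of the theorems covers tempering paths other than the Boltzmann family, or asserts that parallel tempering is always preferable.

## 3 Constructions

### 3.1 Preliminary

Write $A\lesssim A'$ if $A\le K^CA'$ for a constant $C$. Fix $\beta'<\beta''$ and suppose that $U=\max u-\min u\lesssim1$. Take an integer $\Lambda\lesssim1$ with $\Lambda\ge\max\{K,(\beta''-\beta')U\}$, and use the equally spaced ladder with $m=\Lambda^4$. Abbreviate $P_j=P_{\beta_j}$ and $M_j=M_{\beta_j}$, and let $E_j$ be expectation under $P_j$. For functions $f=(f_1,\ldots,f_m)$ of one configuration, put
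$$\mathcal D(f)=\sum_j\langle f_j,(1-M_j)f_j\rangle_{P_j}+\sum_{j<m}E_j(f_{j+1}-f_j)^2 .$$

**Proposition 1.** If $\operatorname{var}_{P_j}(f_j)\lesssim\mathcal D(f)$ uniformly in $j$ and $f$, then parallel tempering mixes rapidly, with either kind of sweep.

To verify the hypothesis, we partition each level into cells. Let $\pi(c)$ be the probability of cell $c$ at its level, and let $\bar f(c)$ and $\operatorname{var}_c(f)$ be the conditional mean and variance. It suffices to find an adjacency relation $c\sim c'$ such that:

- (C1) $\sum_c\pi(c)\operatorname{var}_c(f)\lesssim\mathcal D(f)$.
- (C2) $\sum_{c\sim c'}\min\{\pi(c),\pi(c')\}\{\bar f(c)-\bar f(c')\}^2\lesssim\mathcal D(f)$.
- (C3) Every cell has a path of length $\lesssim1$ to a fixed cell $c_0$. The total mass of the cells whose paths use an edge $c\sim c'$ is $\lesssim\min\{\pi(c),\pi(c')\}$.

Indeed, the Cauchy–Schwarz inequality along the paths then gives $\sum_jE_j\{f_j-\bar f(c_0)\}^2\lesssim\mathcal D(f)$. We also use that configurations differing by one flip satisfy
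$$P_j(x)M_j(x,x')\ge\min\{P_j(x),P_j(x')\}/(2K).\tag{1}$$
Proposition 1 and the lemmas below are proved in the Appendix.

### 3.2 Mean-field models

#### 3.2.1 Setup and difficulty

Put
$$b_i=6i\ \ (1\le i\le k),\qquad a=6k+8,\qquad L=6k+10,\qquad\Gamma=200k.$$
For Theorem 1, take $k=1$, $d=\infty$ and $\beta^*=L$. For Theorem 2, take $d=6k+3$ and $\beta^*=6k+2$.

Choose $\varepsilon>0$ with $(L+2)\varepsilon\le0.1$ and
$$\left|\tanh\left\{\left(1\pm\tfrac1{4L}\right)\operatorname{artanh}w\right\}-w\right|\ge10L\varepsilon\qquad(0.5\le w\le0.6).\tag{2}$$
Then fix a sufficiently small $\eta>0$, and use the coordinates
$$\theta=(w_0-1/2)/\varepsilon,\qquad z_i=w_i/\eta .$$
Let $\mathcal V$ consist of the axis $z_1=\cdots=z_k=0$ and, for each $i$, the six pieces in Table 1.

*Table 1: The $i$th branch of $\mathcal V$, on which $z_l=0$ for $l\ne i$.*

| Piece | $\theta$ | $z_i$ |
|---|---|---|
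| entry | $1$ | $[0,100]$ |
| lower lane | $\ge1$ | $100$ |
| cold link | $a$ | $[100,104]$ |
| middle lane | $\ge b_i$ | $104$ |
| hot link | $b_i$ | $[104,108]$ |
| chamber | $[b_i,d]$ | $[108,109]$ |

Measure distance by $\Gamma|\theta-\theta'|+\sum_i|z_i-z_i'|$, and define
$$G(w)=\eta\min\{\Gamma,\operatorname{dist}(w,\mathcal V)\},\qquad I(w)=\sum_{l=0}^k\iota(w_l),$$
where $2\iota(t)=(1+t)\log(1+t)+(1-t)\log(1-t)$.

Write $s_\theta=\iota(1/2+\varepsilon\theta)$. Let $\Phi$ be the continuous concave function with $\Phi(s)=s$ for $s\le s_1$, with $\Phi'(s_\theta)=1/\theta$ for $1<\theta<L$, and constant for $s\ge s_L$. The model is
$$H=-\Phi(I-G).$$
It is Lipschitz, because it is constant wherever some $w_l\ge0.7$.

For $1<\beta\le L$, the distribution $P_\beta$ concentrates near the part of $\mathcal V$ where $\theta\approx\beta$. Chamber $i$ thus emerges from the tail near $\beta=b_i$. Reaching it requires cooling to $a$ and then heating to $b_i$. Further heating empties the middle lane and the chamber, and cooling beyond $d$ empties the chamber.

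#### 3.2.2 Parallel tempering

Define
$$F(\beta)=\min_{0\le s\le s_L}\{s-\beta\Phi(s)\},\qquad J(\beta,w)=I(w)+\beta H(w)-F(\beta).$$
Since $G\ge0$, with equality on the axis, $\min_wJ(\beta,w)=0$. Let
$$B_i=\{z_i>105,\ \ z_l\le105\text{ for all }l\ne i\}.$$

**Lemma 1.** (i) For each $r\ge0$, the set $\{J\le r\}$ in $[0,L]\times[0,1]^{k+1}$ is connected and contains the origin. (ii) $P_{\beta^*}(B_i)=1/k+O(1/n)$.

*Proof of Theorems 1(a) and 2(a).* Take $\Lambda$ divisible by $L$, so that the ladder contains $\beta^*$. A cell specifies a level and all signed block sums. Adjacent cells differ by one level or one flip. There are polynomially many cells.

For the uniform distribution on a block with a given sum, the Bernoulli–Laplace spectral gap (Diaconis & Shahshahani 1987) gives
$$\operatorname{var}(f)\le\frac1{2n}\sum_{p<q}E\{f(x^{pq})-f(x)\}^2,$$
where $x^{pq}$ has spins $p$ and $q$ exchanged. An exchange is two flips, each changing $P_j$ by a bounded factor. Tensorization over blocks and (1) give (C1).

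For adjacent cells at one level, a uniformly chosen flip between them has uniform marginals. Jensen's inequality and (1) give (C2) for these pairs. For adjacent levels, Jensen's inequality suffices.

The usual bounds on binomial coefficients give $\pi(c)=\exp\{-nJ(\beta_j,w)+O(\log n)\}$. Moreover, $nJ$ varies by $O(\log n)$ over distances $O(1/n)$. By Lemma 1(i), each cell $c$ can therefore be joined to a fixed cell next to the origin by a self-avoiding path of cells $c'$ with $\pi(c)\lesssim\pi(c')$. This gives (C3), and Proposition 1 applies. ∎

#### 3.2.3 Resampling MCMC

Call a sweep *typical* if, on every time interval within it, the change in each of $\theta,z_1,\ldots,z_k$ is within $0.01$ of the sum of its one-step conditional means. Call an initial value typical if $\theta\le2$ and all $z_i\le101$.

Increments are $O(1/K)$. By the Azuma–Hoeffding inequality, there is $c>0$ such that each operation is atypical with probability at most $e^{-2cK}$, uniformly in the past and in $\beta$. With probability at least $1-e^{-cK}$, all of the first $e^{cK}$ operations are therefore typical. We work on this event.

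**Lemma 2.** Fix $i$, and consider a sweep at $\beta$ in a history of typical operations. Call a state *low* if $\theta\le a-2$ and $z_i\le101$.

(i) If $\beta\le b_i-2$, the sweep ends in a low state.

(ii) If $\beta\le a-3$ and the sweep starts in a low state, it ends in one.

(iii) If $\beta\ge b_i+4$, the sweep ends with $z_i\le105$ in each of the following cases:

- it starts with $z_i\le101$;
- it starts with $z_i\le105$, and the preceding sweep also had inverse temperature at least $b_i+4$;
- $\beta\ge d+2$.

*Proof of Theorem 1(b).* Take $B=B_1$. In a nondecreasing history, the sweeps with $\beta<b_1+4$ come first. The initial value is low, and these sweeps keep it low by (ii). The first two cases of (iii) give $z_1\le105$ after every later sweep. ∎

*Proof of Theorem 2(b).* Here $d+2=a-3$. Let $r$ be the last stage with $\beta_r\ge d+2$, with $r=0$ if there is none. Let $\mu=\min_{j>r}\beta_j$, with $\mu=\infty$ if $r=m$. Suppose that an output configuration lies in $B_i$.

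Its history includes stage $r$, since otherwise it would always be low by (ii). At the end of that stage, $z_i\le105$ by the third case of (iii). If $\mu\ge b_i+4$, this inequality would persist by the second case. If $\mu\le b_i-2$, the state would become low by (i) and remain low by (ii). Hence
$$b_i-2<\mu<b_i+4 .$$
These intervals are disjoint for different $i$, and $\mu$ is common to the whole output. ∎

### 3.3 Ising model

#### 3.3.1 Setup and difficulty

Let $n=k^{10}$, $R=10k+20$, $\lambda=1/(R\sqrt n)$, and $t_l=\tanh(1+l/R)$. There are three kinds of spins:

- *bath spins* $\sigma_1,\ldots,\sigma_n\in\{-1,1\}$, with mean $\bar\sigma$;
- *digits* $y_1,\ldots,y_R\in\{0,1\}$;
- *switches* $v_{ih}\in\{0,1\}$, in rows $i=1,\ldots,k$, with $h=1,\ldots,6$.

The digits are *sorted with reading $r$* if exactly the first $r$ equal one. A row has *position $z$* if exactly its first $z$ switches equal one. The switches are *valid* if every row has a position and at most one position is nonzero. Equivalently, $Q(v)=0$, where
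$$Q(v)=\sum_i\sum_{h<h'}(1-v_{ih})v_{ih'}+\sum_{i<i'}\sum_{h,h'}v_{ih}v_{i'h'}.$$
In this section put $b_i=5i+5$ and $a_i=R-5i-5$, so that the intervals $[b_i,a_i]$ are nested.

*Table 2: Readings at which each position of row $i$ is allowed.*

| Position | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Readings | all | $1$ | $[1,a_i]$ | $a_i$ | $[b_i,a_i]$ | $b_i$ | $[b_i,R]$ |

Let $g_i(r,z)$ be $z$ minus the largest position not exceeding $z$ that is allowed at reading $r$. The difference $g_i(r,h)-g_i(r,h-1)$ equals 1 if $h$ is not allowed, and lies in $[-5,0]$ otherwise. Let $e_{ih}(y)$ be the affine function that equals this difference at sorted digits with reading $r$, for each $r$. Its slopes are at most 6 in absolute value. Define
$$X(y,v)=k^3Q(v)+k\sum_{i,h}e_{ih}(y)v_{ih},$$
$$u=-n\bar\sigma-\lambda n\sum_ly_l(\bar\sigma-t_l)+X(y,v).$$
This is quadratic in the spins, so it is an Ising energy. A sweep updates the digits, then each row in the order $h=6,\ldots,1$, and then the bath. Let $B_i$ be the event that the switches are valid and row $i$ has position 6.

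The bath acts as a thermometer, which the digits read. Each row needs only one cycle of cooling and heating. The difficulty is that a cycle for an outer interval undoes the progress made for the inner ones.

#### 3.3.2 Parallel tempering

**Lemma 3.** This model satisfies the hypothesis of Proposition 1 on $[1,2]$, and $P_2(B_i)=\{1+o(1)\}/k$.

Theorem 3(a) follows from Proposition 1.

#### 3.3.3 Resampling MCMC

*Proof of Theorem 3(b).* Let $\rho(\beta)$ be $R(\beta-1)$ truncated to $[0,R]$. Except with probability $e^{-k/3}$, an operation has both of the following properties.

- It ends with $|\bar\sigma-\tanh\beta|\le k^{-2}$, where $\beta=0$ for an initial draw. This follows from Hoeffding's inequality, since the bath spins are drawn independently with mean within $n^{-1/2}$ of $\tanh\beta$.
- If $\beta\ge1/2$, every update of a digit or switch whose two values differ in energy by at least $k$ selects the lower one. There are $O(k)$ such updates, each failing with probability at most $e^{-k/2}$.

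Assume that all $N$ operations have these properties. Consider a sweep at $\beta\ge1/2$ that follows an operation at $\beta^-$ in some history.

The thresholds $t_l$ have spacings of order $1/k$, and $\lambda n$ has order $k^4$. The bath thus exerts a field $\Omega(k^3)$ on every digit whose threshold is at least half the smallest spacing from $\bar\sigma$. The switches exert a field $O(k^2)$. Consequently the digits become sorted, with a reading within 2 of $\rho(\beta^-)$. The reading is zero if $\beta^-<1/2$.

At reading zero, all $e_{ih}$ equal one, and the scan turns off every switch, whatever their initial values. At any reading, valid switches remain valid because of the penalty $k^3Q$. Scanning a row downwards, position $z$ can increase only to $z+1$, and only if $z+1$ is allowed. A top switch at a position that is not allowed is turned off. By induction along the history:

> After each sweep with $\beta\ge1/2$, the switches are valid and all positions are allowed. Between two consecutive such sweeps, a position increases by at most one.

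Write $\rho_j=\rho(\beta_j)$, and let $j_*<m$ be the last stage with $\rho_j\le3$, or zero if there is none. Suppose that an output configuration lies in $B_i$. Readings of stages after $j_*$ exceed 1, so they do not allow row $i$ to leave position 0. The history must therefore include stage $j_*$.

After the first sweep of stage $j_*+1$, the position is at most 2. Any later return to 0 would be permanent. Hence, from then on, a reading below $b_i$ forces position 2, and a reading above $a_i$ forces position 6.

Call $(j,j')$, with $j_*\le j<j'\le m$, an *$i$-crossing* if $\rho_j<b_i-2$ and $\rho_{j'}>a_i+2$. Each stage before $m$ is read by the first sweep of the next stage, and the final position is 6. During an $i$-crossing, the position therefore goes from at most 2 to 6, visiting 3 and later 5. By Table 2, there are stages $j<j_1<j_2<j'$ with
$$\rho_{j_1}\ge a_i-2,\qquad\rho_{j_2}\le b_i+2 .$$
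Then $(j,j_1)$ and $(j_2,j')$ are disjoint $i'$-crossings for every $i'>i$.

The pair $(j_*,m)$ is an $i$-crossing for all $i$. If the output meets $p$ of the sets $B_i$, apply this doubling to their indices in increasing order. It yields $2^p$ disjoint pairs of stages between $j_*$ and $m$. Each of these stages costs a sweep, so $2^p\le N$. ∎

## 4 Summary

With full sweeps and Boltzmann tempering, resampling MCMC cannot in general match parallel tempering within a polynomial factor. The limitation does not come from the resampling rule, the chain lengths, or the spacing of temperatures. It comes from moving a whole population through one temperature sequence. An extension that matches parallel tempering on all models must therefore leave the sequential class, for example through the two-way exchange that Tan (2015) suggested.

Our models are designed for the purpose, and our ladders are much finer than those used in practice. It remains open whether a comparable separation occurs for lattice models with bounded couplings, or for typical spin glasses.

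## Appendix: Technical details

### A.1 Proof of Proposition 1

Let $\Pi=\prod_jP_j$, and let $\Delta$ be the ladder spacing, so that $\Delta U\le\Lambda/m$. For a function $g$ of $\mathbf x=(x_1,\ldots,x_m)$, put
$$\mathcal D^*(g)=\sum_j\langle g,(1-M_j)g\rangle_\Pi+\sum_{j<m}E_\Pi\{g(\mathbf x^{j,j+1})-g(\mathbf x)\}^2,$$
where $M_j$ acts on $x_j$ and $\mathbf x^{j,j+1}$ has two levels exchanged. The first three steps show that $\operatorname{var}_\Pi(g)\lesssim\mathcal D^*(g)$.

*Step 1: one level.* Fix $j$, and let $o_1,\ldots,o_{m-1}$ list the other configurations in order. Inserting $x$ at position $l$ gives a state with probability $W_lP_l(x)$, where
$$W_l=\prod_{i<l}P_i(o_i)\prod_{i\ge l}P_{i+1}(o_i).$$
Call level $j$ *free* if $W_l\ge e^{-5}W_j$ for all $l$. This does not depend on $x_j$.

Let $f_l(x)$ be the value of $g$ at the state just described. Multiply $\operatorname{var}_{P_j}(f_j)\lesssim\mathcal D(f)$ by $W_j$, use $W_j\le e^5W_l$ in the $l$th terms, and sum over lists for which $j$ is free. This gives
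$$E_\Pi[1\{j\text{ free}\}\operatorname{var}_j(g)]\lesssim\mathcal D^*(g),\tag{3}$$
where $\operatorname{var}_j$ is the variance over $x_j$.

*Step 2: groups of levels.* Put $\xi_i=\Delta\{u(x_i)-E_iu\}$ and $T_l=\sum_{i\le l}\xi_i$. For some $\beta\in[\beta_l,\beta_{l+1}]$,
$$\log(W_{l+1}/W_l)=\Delta\{u(o_l)-E_\beta u\}.$$
Since $|dE_\beta u/d\beta|\le U^2/4$ and $m\Delta^2U^2\le1$,
$$\log(W_l/W_j)\ge\begin{cases}T_l-T_j-1,&l>j,\\ T_{l-1}-T_{j-1}-1,&l<j.\end{cases}\tag{4}$$

Divide the levels into $\Lambda$ consecutive groups of equal size. Within a group, $\sum|\xi_i|\le1$. Call the group *good* if $|\sum\xi_i|\le1/\Lambda$, and *bad* otherwise. By Chebyshev's inequality, it is bad with probability at most $1/(4\Lambda)$. All groups are thus good with probability at least $3/4$.

Call a group *free* if all its levels are free for every value of the configurations in that group. Let $T_*$ be the minimum of $T$ over group boundaries. Suppose that a group has a boundary with $T\le T_*+1$. Then both its boundaries have $T\le T_*+2$, while $T\ge T_*-1$ everywhere. Increments of $T$ outside the group do not depend on its configurations, so (4) shows that the group is free.

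Starting from the minimizing boundary and crossing only good groups changes $T$ by at most 1. Therefore, if all groups are good, all are free. Otherwise, some bad group is free.

*Step 3: a random path.* Start from $\mathbf x\sim\Pi$. Repeatedly replace the first free bad group by an independent draw conditioned to be good. When no bad group remains, replace every group in turn in the same way. This takes at most $2\Lambda$ steps, each at a free group, and the end is independent of the start.

Let $p_A$ be the probability that group $A$ is bad. At any given step of the first phase, the probability of being at $\mathbf x$ is at most
$$\Pi(\mathbf x)\sum_{\mathcal S}\prod_{A\in\mathcal S}\frac{p_A}{1-p_A}\le\frac43\Pi(\mathbf x),$$
where $\mathcal S$ ranges over the possible sets of groups already replaced. In the second phase the law is $\Pi$ conditioned on all groups being good, which obeys the same bound. Each replacement also has density at most $4/3$ relative to its unconditioned law.

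By the Cauchy–Schwarz inequality along the path,
$$\operatorname{var}_\Pi(g)\lesssim\sum_AE_\Pi[1\{A\text{ free}\}\operatorname{var}_A(g)].$$
Since $\Pi$ is a product, $\operatorname{var}_A(g)$ is at most the conditional expectation of $\sum_{j\in A}\operatorname{var}_j(g)$. Now (3) gives $\operatorname{var}_\Pi(g)\lesssim\mathcal D^*(g)$.

*Step 4: mixing.* An iteration acts on $L^2(\Pi)$ as a product $A_q\cdots A_1$ of $q\lesssim1$ exchange attempts and Gibbs updates. Each is self-adjoint with $0\le A_i\le1$, using $\alpha\le1/2$. Put $g_0=g$, $g_i=A_ig_{i-1}$, and $\delta_i=\|g_{i-1}\|^2-\|g_i\|^2$. Then
$$\|g_{i-1}-g_i\|^2\le\langle g_{i-1},(1-A_i)g_{i-1}\rangle\le\delta_i .$$
The triangle inequality gives $\langle g,(1-A_i)g\rangle^{1/2}\le\sum_{l\le i}\delta_l^{1/2}$. Hence
$$\sum_i\langle g,(1-A_i)g\rangle\le q^2(\|g\|^2-\|g_q\|^2).$$
Exchanges are accepted with probability at least $e^{-1}$, so the left side is at least a constant times $\mathcal D^*(g)$. An iteration therefore has norm at most $1-K^{-C}$ on centered functions. Since $\log(1/\min\Pi)\lesssim1$, rapid mixing follows. ∎

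### A.2 Proof of Lemma 1

For small $\eta$, if all $z_i\le111$ and $0\le\theta\le L+2$, then
$$s_{\theta-0.05}<I-G\le I<s_{\theta+0.05}.\tag{5}$$
Also, the Lipschitz constant of $G$ in $w_0$ is $O(\eta)$.

(i) The function $J$ is convex in $\beta$. A compact set with connected fibers and a connected projection is connected, so it suffices to treat $D(w)=\min_{\beta\in[0,L]}J(\beta,w)$.

By concavity of $\Phi$, $\max_{\beta\in[0,L]}\{\beta\Phi(s)+F(\beta)\}$ equals $s$ truncated to $[0,s_L]$. Thus
$$D=\min\{I,\ \max(G,I-s_L)\}.$$
Suppose that $D(w)\le r$. If $I(w)\le r$, join $w$ to the origin by a segment. Otherwise $G\le r$ and $I\le s_L+r$, and the following moves preserve both inequalities.

First, if $\theta>L-1$, decrease it to $L-1$. This increases neither $I$ nor $G$, because every piece of $\mathcal V$ that extends beyond $L-1$ also extends back to it.

Next take a nearest point $w'\in\mathcal V$. It has $\theta'\le L-1$, and hence $I(w')\le s_L$. Move to $w'$ one coordinate at a time, beginning with the coordinates that decrease. Then $G$ never exceeds its starting value, and $I$ never exceeds the larger of its two endpoint values.

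Finally, $\mathcal V\cap\{\theta\le L-1\}$ is path connected, contains the origin, and has $D=0$.

(ii) At $\beta=\beta^*$, write $J=G+\psi(I-G)$, where $\psi(s)=s-\beta\Phi(s)-F(\beta)$ vanishes only at $s_\beta$. By (5), the complement of
$$\mathcal N=\{|\theta-\beta|\le1/2,\ \ z_i\le110\text{ for all }i\}$$
has exponentially small probability. On $\mathcal N$, Stirling's formula shows that cell probabilities are proportional to $e^{-nJ}$ within constant factors.

On $\mathcal N$, the function $G$ does not depend on $\theta$ and is symmetric in $z_1,\ldots,z_k$. It is the $\ell^1$ distance from $(w_1,\ldots,w_k)$ to finitely many points and $k$ chamber segments.

On the relevant range, $\psi(s)\ge c(s-s_\beta)^2$, with a matching upper bound for $s\le s_\beta$. The slope of $I-G$ in $w_0$ lies between positive constants. Summing $e^{-n\psi(I-G)}$ over $w_0$ therefore gives exact order $\sqrt n$, uniformly in the other coordinates.

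The marginal law of those coordinates is thus proportional to $e^{-nG}$ within constant factors. Its sum has order $n$ on each $B_i$ and is $O(1)$ outside their union. Symmetry completes the proof. ∎

### A.3 Proof of Lemma 2

Measure time in sweeps, and let the *drift* of a coordinate be $K$ times its conditional mean increment. Let $h_+$ and $h_-$ be the average slopes of $-H$ in $w_l$ over $[w_l,w_l+2/n]$ and $[w_l-2/n,w_l]$. For $2/n\le w_l\le1-2/n$, the Gibbs rule gives the drift of $w_l$ as
$$\tfrac12(1-w_l)\tanh(\beta h_+)+\tfrac12(1+w_l)\tanh(\beta h_-)-w_l.\tag{6}$$

We use the following fact and its mirror image. Suppose that, from time $t_0$ in a typical sweep, a coordinate $\zeta$ has drift at most $-v\le0$ whenever it is in $[p,q]$. If $\max\{p,\zeta(t_0)\}\le q-0.1$, then
$$\zeta(t)\le\max\{p,\ \zeta(t_0)-v(t-t_0)\}+0.05.\tag{7}$$
To see this, argue inductively that $\zeta$ has not exceeded $q$. Then sum the increments since its last visit below $p$, or since $t_0$ if there was none.

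*Motion of $z_i$.* While all $z_l\le111$, the distance to the axis is less than $\Gamma$. Points of $\mathcal V$ with $|\theta'-\theta|\ge1$ can then be ignored. The function $G$ has slope 1 in $w_i$ in each zone of Table 3.

*Table 3: Zones in which $z_i$ drifts downwards.*

| Zone | Range of $z_i$ | Condition |
|---|---|---|
| 1 | $[109,111]$ | none |
| 2 | $[100,102]$ | $\theta\le a-1$ |
| 3 | $[104,106]$ | $\theta\ge b_i+1$ |
| 4 | $[100,111]$ | $\theta\le b_i-1$ |
| 5 | $[104,111]$ | $\theta\ge d+1$ |

Indeed, in each zone some nearest point of $\mathcal V$ has $z_i'$ at most the lower end of the range. In zones 1, 4 and 5, there are no other points to consider. In zones 2 and 3, any other candidate can be replaced by the point with the same $\theta'$ on the lower or middle lane, respectively.

In these zones $I-G$ decreases in $w_i$, so $h_\pm\le0$. By (6), the drift of $z_i$ is at most $-100$ for every $\beta\ge0$, provided that $z_i$ is at least $0.2$ from the ends of its range. Zone 1 and (7) show inductively that all $z_i\le110.05$ at all times, and all $z_i\le110$ at the ends of sweeps.

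*Motion of $\theta$.* Let $\bar\beta$ be $\beta$ truncated to $[1,L]$. The slope of $-H$ in $w_0$ is
$$\Phi'(I-G)\{\operatorname{artanh}w_0+O(\eta)\}.$$
By (5), the ratios $\beta h_\pm/\operatorname{artanh}w_0$ are at most $1-1/(4L)$ when $\bar\beta+1/2\le\theta\le L+2$. If $\beta\ge2$, they are at least $1+1/(4L)$ when $0\le\theta\le\bar\beta-1/2$. By (2) and (6), the drift of $\theta$ in these ranges is towards $\bar\beta$ and has size at least $10L$.

It follows from (7) that every sweep ends with $\theta\le L+1$, and that
$$\theta(t)\le\max\{\bar\beta+1/2,\ \theta(0)-10Lt\}+0.05.\tag{8}$$
If $\beta\ge2$ and $\theta(t_0)\ge1$, then for $t\ge t_0$,
$$\theta(t)\ge\min\{\bar\beta-1/2,\ \theta(t_0)+10L(t-t_0)\}-0.05.\tag{9}$$

*Parts (i) and (ii).* If $\beta\le b_i-2$, then (8) gives $\theta\le b_i-1$ throughout the second half of the sweep. Zone 4 gives (i). Under the assumptions of (ii), (8) gives $\theta\le a-1$ throughout and $\theta\le a-2$ at the end. Zone 2 gives (ii).

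*Part (iii).* We first show by induction that a sweep ending with $z_i>101$ has
$$\beta>b_i-2\quad\text{and}\quad\theta(1)\ge\min(\beta,a)-2.\tag{10}$$
The first inequality follows from (i). If the sweep started with $z_i>101$, the induction hypothesis gives $\theta(0)\ge b_i-4\ge2$, and (9) applies. Otherwise, by zone 2, there was a time with $\theta>a-1$, and (9) applies from that time.

Now let $\beta\ge b_i+4$.

If $z_i(0)\le101$, zone 2 keeps $z_i\le101.05$ until $\theta$ first exceeds $a-1$. After that time, (9) gives $\theta\ge b_i+1$, and zone 3 keeps $z_i\le105$. This proves the first case, and we may assume $z_i(0)>101$ in the other two.

In the second case, (10) gives $\theta(0)\ge b_i+2$. By (9), zone 3 applies throughout the sweep.

In the third case, (10) gives $\theta(0)\ge2$. By (9), $\theta\ge d+1$ throughout the second half of the sweep, and zone 5 gives $z_i(1)\le105$. ∎

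### A.4 Proof of Lemma 3

A cell specifies $(j,y,v)$. Adjacent cells differ by one level, one digit, or one switch. Given a cell $c$, the bath spins are independent, with joint law $\nu_c$. Tensorization of variance gives (C1).

For adjacent cells, the fields on each bath spin differ by $O(n^{-1/2})$. The Hellinger affinity of $\nu_c$ and $\nu_{c'}$ is therefore bounded below, and so is $\sum_\sigma\min(\nu_c,\nu_{c'})$. Write
$$\bar f(c)-\bar f(c')=\{\bar f(c)-f(c,\sigma)\}+\{f(c,\sigma)-f(c',\sigma)\}+\{f(c',\sigma)-\bar f(c')\}.$$
Square and sum against $\min\{\pi(c),\pi(c')\}\min(\nu_c,\nu_{c'})$. The outer terms are controlled by (C1), since each cell has $O(k)$ neighbors. The middle terms are controlled by (1) and the definition of $\mathcal D$. This gives (C2).

Summing over the bath gives the factor $\cosh^n\{\beta(1+\lambda\sum_ly_l)\}$. Expand its logarithm to first order, using $n\lambda^2R^2=1$. Within constant factors, cell probabilities at $\beta\in[1,2]$ are then proportional to $\exp[-\beta\{X(y,v)+Y_\beta(y)\}]$, where
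$$Y_\beta(y)=\lambda n\sum_l|\tanh\beta-t_l|\;1\{y_l\ne1(t_l<\tanh\beta)\}.$$

Call a cell *regular* if its digits are sorted, its switches are valid, and all positions are allowed. There are polynomially many regular cells, and $X=0$ on them. Every other cell has a flip that lowers $X+Y_\beta$ by at least $k$:

- If the switches are invalid, turning off the top switch of a suitable row lowers $Q$. The remaining part of $X$ changes by $O(k^2)$.
- If the digits are unsorted, some $y_l=0$ and $y_{l+1}=1$. Flipping one of them lowers $Y_\beta$ by $\Omega(k^3)$ and changes $X$ by $O(k^2)$.
- Otherwise a position is not allowed, and turning off the top switch of that row lowers $X$ by $k$.

Route each irregular cell through such flips to a regular cell. The paths have polynomial length. The total mass of the other cells routed through a cell $c$ is at most a constant times
$$\pi(c)\sum_{t\ge1}\{(R+6k)e^{-k}\}^t=o(1)\,\pi(c).\tag{11}$$

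From a regular cell with reading $r$, move $\beta$ towards $1+r/R$, where $Y_\beta=0$. The quantity $\beta Y_\beta$ does not increase along this move. This is clear when $\beta$ decreases. When $\beta$ increases, it follows from
$$t_l-\tanh\beta\le(1+l/R-\beta)\operatorname{sech}^2\beta\le\beta\operatorname{sech}^2\beta .$$
Rounding to the ladder costs only a constant factor.

The reading can now be changed one digit at a time, moving $\beta$ so that $Y_\beta=O(1)$. Follow Table 2 down to position 0. The route passes from 6 to 4 at reading $b_i$, from 4 to 2 at reading $a_i$, and from 2 to 0 at reading 1. Finish at $\beta=2$ with reading $R$.

By (11), the normalizing sum of the weights $e^{-\beta(X+Y_\beta)}$ lies between 1 and a polynomial at each level. Thus every cell on this route has probability at least an inverse polynomial times that of the starting regular cell. Together with (11), this gives (C3).

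Finally, at $\beta=2$, irregular cells and readings below $R-1$ have total probability $o(1)$. At readings $R-1$ and $R$, the regular switch configurations are the zero configuration and the $k$ configurations with one full row. These are equally likely, so $P_2(B_i)=\{1+o(1)\}/k$. ∎
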